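# On the Lattices of Stable Flows with Generic Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stable flow model of Lin and Nguyen, a vertex may multiply the flow that passes through it. We ask which lattices of stable flows survive a perturbation of the gains and capacities. For acyclic networks with linear mappings, the answer is exactly the finite lattices with an odd number of elements. Every finite lattice occurs in some acyclic network, but those of even order never occur for generic data. We also show that, given two nondegenerate stable flows of such a network, a third stable flow exists and finding one is PPAD-complete.

## 1 Introduction

The stable matchings of a marriage market [1] form a distributive lattice [2], and Blair [3] proved that every finite distributive lattice arises in this way. When preference lists are replaced by path-independent choice functions, the stable matchings still form a lattice [4]. En and Faenza [5] recently showed that this lattice can be any finite one, and Danilov [6] extended their theorem to complete lattices.

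When goods are divisible, a market also has numerical data, and a lattice may owe its existence to a coincidence among the numbers. Baïou and Balinski [7] showed that a generic stable allocation problem has a single solution. Stable flows that obey Kirchhoff's law reduce to stable allocations [8]. Lin and Nguyen [9] dropped Kirchhoff's law in order to model firms that convert inputs into outputs. In their linear mapping networks (LM-networks), each vertex has its own conversion rate, or gain. They proved that a stable flow exists, gave a polynomial time algorithm, and suggested studying the structure of the set of solutions. A related two-sided model with edge multipliers was studied earlier by Dean and Swar [10].

Conversion rates and capacities are never known exactly, so it is natural to ask which lattices occur when these numbers are in general position. The representation theorems [3,5,6] do not address this question. We answer it for acyclic LM-networks:

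> *The posets of stable flows of generic acyclic LM-networks are exactly the finite lattices of odd order.*

For example, both nondistributive lattices with five elements occur on open sets of gains and capacities. The chain with two elements does not, and neither does any larger Boolean lattice.

In section 2, we define stable flows, their order, and generic networks.

In section 3, we show that the stable flows of an acyclic LM-network form a complete lattice, which has odd order if the network is generic. The methods here are familiar: Tarski's theorem is used as in [11,12], and the parity argument is of the kind known for economies and games [13,14].

In section 4, we prove the converse, which is the main result. We first obtain every finite lattice from a possibly degenerate network, using preference lists and gains in place of general choice functions. For the generic construction we build on an idea of Smale [15], who placed arbitrary dynamics on an unordered hypersurface of a competitive system. Our fixed points must have prescribed comparabilities, so we use a hypersurface with flat parts and remove the unwanted fixed points by Hopf's theorem. Parity turns out to be the only obstruction.

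In section 5, we show that finding a third stable flow from two nondegenerate ones is PPAD-complete, although a first one can be found in polynomial time [9].

## 2 Preliminaries

### 2.1 LM-network, Flow, and Stable Flow

An *LM-network* is a digraph on $V\cup\{s,t\}$ in which no edge enters $s$ or leaves $t$. Each edge has a capacity $c(e)>0$. Each $v\in V$ has a *gain* $a_v>0$, an *endowment* $b_v\ge0$, and separate strict rankings of its incoming and outgoing edges. All networks are acyclic unless we say otherwise. Vectors are ordered coordinatewise, $\mathbf 1$ is the all-ones vector, and $x^+=\max(x,0)$.

**Definition 1.** A *flow* is a function $f$ on the edges with $0\le f\le c$ such that, for each $v\in V$, the *discard*
$$d_v=a_vf_{in}(v)+b_v-f_{out}(v)$$
is nonnegative, and is zero if $f_{in}(v)>0$. An edge is *used* if $f(e)>0$ and *saturated* if $f(e)=c(e)$.

**Definition 2.** An *offer path* is a directed path of unsaturated edges whose first vertex $u$ is $s$, or has $d_u>0$, or prefers the first edge to a used outgoing edge. The last edge of an offer path is called *refused*. The path is *blocking* if its last vertex is $t$ or prefers the last edge to a used incoming edge. A flow is *stable* if it has no blocking path.

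For $b=0$ this agrees with Definition 3 of [9], since any unsaturated path can carry a small increment. For $b\ne0$ we let a vertex with unused endowment start a blocking path, as the formulation by Scarf's Lemma in [9] does. All networks that we construct have $b=0$.

### 2.2 Position, Regular Flow, and Generic Network

In the algorithm of [9], a vertex first proposes along its outgoing edges and then rejects its incoming edges. We order stable flows by how far each vertex has advanced.

Edges and discards are called *items*. The *list* of $v$ divides $[0,\infty)$ into consecutive intervals:

1. One of length $c(e)$ for each outgoing edge $e$, from best to worst.
2. One of length $a_vc(e)$ for each incoming edge $e$, from worst to best.
3. The remaining ray $[T_v,\infty)$, for the discard.

Let $x\in\mathbb R^V$ and $e=uv$. The *offered* amount $\sigma_e(x)$ is the length of the part of $e$'s interval in $u$'s list that lies below $x_u$. The *closed* amount $\rho_e(x)$ is $1/a_v$ times the length of the part of $e$'s interval in $v$'s list that lies below $x_v$. We set $\sigma_e=c(e)$ if $u=s$, and $\rho_e=0$ if $v=t$. Vertex $v$ *holds* an item at $x$ if $x_v$ is interior to that item's interval.

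**Definition 3.** The *position* $x(f)\in\mathbb R^V$ of a stable flow $f$ is given at $v$ by the first case that applies:

1. If $d_v>0$, it is $T_v+d_v$.
2. If $v$ has a refused incoming edge, let $e$ be the best one. It is the point of $e$'s interval where $\rho_e=c(e)-f(e)$.
3. If $v$ has a used outgoing edge, let $e$ be the worst one. It is the point of $e$'s interval where $\sigma_e=f(e)$.
4. Otherwise it is $0$.

We write $f\preceq g$ if $x(f)\le x(g)$.

Thus, higher in the order, sellers resort to worse customers and buyers are more selective.

Given a stable flow $f$, a vertex $v\in V$ is *idle* if $b_v=0$ and no edge at $v$ is used. The other vertices of $V$ are *active* and form the set $A=A(f)$. An item is *free* if it is an edge with $0<f(e)<c(e)$ or a positive discard. The *column* of an edge $uv$ is $a_v\mathbf e_v-\mathbf e_u\in\mathbb R^V$, where $\mathbf e_s=\mathbf e_t=0$. The column of the discard at $v$ is $-\mathbf e_v$. The balance equations say that the columns, weighted by the values of their items, sum to $-b$.

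**Definition 4.** A stable flow is *regular* if the columns of its free items span $\mathbb R^A$. A network is *regular* if all its stable flows are. It is *generic* if its gains, capacities and nonzero endowments are algebraically independent over $\mathbb Q$.

Regularity is the nondegeneracy condition of linear programming, restricted to the active vertices. Almost every choice of the data is generic.

## 3 Stable Flows of Acyclic LM-networks

### 3.1 The Lattice

For $x\in\mathbb R^V$, put $f^x(e)=\min\{\sigma_e(x),\,c(e)-\rho_e(x)\}$ and $d^x_v=(x_v-T_v)^+$, and define
$$F_v(x)=x_v^++a_vf^x_{in}(v)+b_v-f^x_{out}(v)-d^x_v .$$
Every term is nondecreasing in $x_u$ for $u\ne v$. As $x_v\ge0$ grows, the first term has slope $1$, and at most one other term changes, with slope at least $-1$. Hence $F$ is monotone. It is also continuous and bounded, and $F(x)=F(x^+)\ge F(0)\ge0$.

The order of the lists gives the following observation.

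$(*)$ *If $e=uv$ and $\sigma_e(x)=c(e)>f^x(e)$, then $\rho_e(x)>0$. Hence $v\neq t$, every outgoing edge of $v$ is fully offered, and every incoming edge worse than $e$ is fully closed.*

**Lemma 1.** *If $F(x)=x$, then $f^x$ is a stable flow, its refused edges are fully offered at $x$, and $x(f^x)\le x$. Conversely, if $f$ is stable, then $x(f)$ is a fixed point of $F$ with flow $f$.*

*Proof.* Fixed point $\to$ stable flow: Since $x\ge0$, the function $f=f^x$ is a flow with discards $d^x$. The first edge of an offer path is fully offered. By $(*)$, so are all its edges, and the path is not blocking. The inequality $x(f)_v\le x_v$ is clear in cases 1 and 4 of Definition 3. It follows from $\rho_e(x)=c(e)-f(e)>0$ in case 2, and from $\sigma_e(x)\ge f(e)>0$ in case 3.

Stable flow $\to$ fixed point: Let $x=x(f)$. By construction $\sigma_e(x)\ge f(e)$. Also $c(e)-\rho_e(x)\ge f(e)$, because an incoming edge worse than a refused one is unused. Suppose $\sigma_e(x)>f(e)$. Then the tail of $e$ is $s$, or is in case 1 or 2, or prefers $e$ to a used edge. In each case $e$ is refused. So its head is in case 1 or 2, and $c(e)-\rho_e(x)=f(e)$. Thus $f^x=f$ and $d^x=d$, which gives $F(x)=x$. $\square$

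For a fixed point $x$, write $x^\circ=x(f^x)$.

**Theorem 1.** *If $x\le y$ are fixed points of $F$, then $x^\circ\le y^\circ$. The stable flows of an acyclic LM-network form a complete lattice under $\preceq$.*

*Proof.* By Lemma 1 we may assume $x=x^\circ$. Let $f=f^x$ and $g=f^y$. Every edge has $g(e)\le c(e)-\rho_e(y)\le c(e)-\rho_e(x)$. Suppose $v$ is the first vertex in a topological order with $y^\circ_v<x_v$. Then $\sigma_e(y^\circ)\ge\sigma_e(x)$ on the incoming edges of $v$. Each case of Definition 3 for $f$ gives a contradiction:

1. Here $y_v\ge x_v>T_v$, so $y^\circ_v=y_v\geq x_v$.
2. Here $\sigma_e(y^\circ)=c(e)$ and $g(e)\le f(e)$. So $\rho_e(y^\circ)\ge c(e)-f(e)>0$, and $y^\circ_v\ge x_v$.
3. Here $v$ closes and discards nothing at either $x$ or $y^\circ$, so $g_{in}(v)\ge f_{in}(v)$. Each outgoing edge has $g(e)\le\min\{\sigma_e(y^\circ),c(e)-\rho_e(x)\}\le f(e)$, strictly for the worst edge used by $f$. This violates the balance at $v$.
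4. Here $x_v=0\le y^\circ_v$.

The fixed points form a complete lattice by Tarski's theorem [16]. The map $x\mapsto x^\circ$ is monotone and idempotent, and $x^\circ\le x$. Its image is therefore closed under joins, and is a complete lattice. $\square$

### 3.2 Parity

**Lemma 2.** *Let $f$ be a regular stable flow and $x=x(f)$. Each $v\in A$ holds an item $\omega(v)$ at $x$, and $\omega$ is a bijection from $A$ to the free items. Let $\Omega_f$ be the open set of all $y\in\mathbb R^V$ at which each $v\in A$ holds $\omega(v)$. Then:*

1. *Every fixed point with flow $f$ agrees with $x$ on $A$.*
2. *If $y\in\Omega_f$ and $F_v(y)=y_v$ for all idle $v$, then $f^y$ vanishes on all edges at idle vertices.*
3. *There is a matrix $J_f$, with $\mathrm{Id}-J_f$ invertible, such that $F_A(y)=x_A+J_f(y_A-x_A)$ whenever $y\in\Omega_f$ and $f^y$ vanishes on all edges at idle vertices.*

*In particular, the fixed points in $\Omega_f$ are exactly those with flow $f$.*

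*Proof.* Take any fixed point with flow $f$. Every free item is held by an active vertex, no vertex holds two items, and there are at least $|A|$ free items. So holding is a bijection between $A$ and the free items. This bijection and $f$ determine the coordinates in $A$.

Two different bijections would give an undirected cycle of free edges on which each vertex holds one of its two edges in the first bijection and the other in the second. A vertex that holds an outgoing edge uses no worse outgoing edge, and the same is true for incoming edges. So each vertex of the cycle has one edge of each kind. The cycle is then directed, which is impossible. This proves 1.

In 2, every idle $v$ has $a_vf^y_{in}(v)=f^y_{out}(v)+d^y_v$. Also $d^y_v=0$, since otherwise the left side would vanish. So an edge used by $f^y$ at an idle vertex extends to a path $e_1,\dots,e_k$, used by $f^y$, whose inner vertices are idle and whose ends lie in $A\cup\{s,t\}$. No active vertex holds $e_1$ or $e_k$. Hence $\sigma_{e_1}=c(e_1)$ and $\rho_{e_k}=0$, at $x$ as well as at $y$. But $f$ vanishes on the path, so repeated use of $(*)$ gives $\rho_{e_k}(x)>0$, a contradiction.

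In 3, the value of $\omega(v)$ is an affine function of $y_v$ with nonzero slope, and the other items at active vertices keep their values. The columns of $J_f-\mathrm{Id}$ are thus nonzero multiples of the free columns, which form a basis. $\square$

**Theorem 2.** *A generic acyclic LM-network is regular. A regular acyclic LM-network has a finite, odd number of stable flows.*

*Proof.* Suppose a stable flow of a generic network is not regular. Then some nonzero $\pi\in\mathbb Q(a)^A$ is orthogonal to all free columns. Multiplying the balance equations by $\pi$ gives a linear relation over $\mathbb Q(a)$ among the endowments and the capacities of saturated edges. All its coefficients must vanish. So $\pi_v=0$ whenever $b_v>0$, and $\pi$ is orthogonal to the column of every used edge. An active vertex with $b_v=0$ has a used incoming edge. Induction in topological order now gives $\pi=0$, a contradiction.

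Now let the network be regular. The compact set of fixed points is covered by the sets $\Omega_f$, so there are finitely many stable flows. We compute the Brouwer degree of $y\mapsto y-F(y)$ on $\Omega_f$. For $v\in A$, continuously scale down to zero the terms of $F_v$ that come from edges at idle vertices. By part 2 of Lemma 2, the zero set does not change.

On $\Omega_f$, the idle components of $F$ do not depend on $y_A$, so the final map is a product. Its active factor is $(\mathrm{Id}-J_f)(y_A-x_A)$. Its idle factor is the identity minus a bounded map, which has degree $1$. Since $F$ is bounded, the total degree is also $1$. Therefore
$$\sum_{f\text{ stable}}\operatorname{sign}\det(\mathrm{Id}-J_f)=1,$$
and the number of terms is odd. $\square$

**Lemma 3.** *The lattice of stable flows of a regular network is unchanged, up to isomorphism, by all sufficiently small changes of the gains, capacities and nonzero endowments.*

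*Proof.* For each stable $f$, keep the items that are not free at zero or at capacity, and solve the perturbed balance equations for the free items. This gives a flow $f'$ close to $f$ with the same zero, free and saturated items. So $f'$ is stable and regular, and each vertex falls under the same case of Definition 3 with the same item. By compactness, every fixed point of the perturbed map is close to a fixed point of $F$, and hence lies in some $\Omega_{f'}$. Thus $f\mapsto f'$ is a bijection.

Strict inequalities between coordinates of positions persist. It remains to show that, when $f\preceq g$, each equality $x(f)_v=x(g)_v$ persists. Every term of $F_v$ is nondecreasing in the other coordinates, so such an equality forces $f$ and $g$ to agree on all edges at $v$. If $v$ is idle, its two positions are the same endpoint in its list, both before and after the perturbation.

Let $S$ be the set of active vertices with equality. Suppose a free edge at $v\in S$ is held at $x(f)$ by its other end $u$. It has the same value in $g$, and $v$ does not hold it at $x(g)$. So $u$ does, and $u\in S$. Hence the balance equations at $S$ involve no free items other than $\omega(S)$. They form a square nonsingular system, which is the same for $f$ and $g$. So $f'$ and $g'$ agree on $\omega(S)$, and their positions agree on $S$. $\square$

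## 4 Realizing Lattices by LM-networks

### 4.1 A Reduction from Window Systems to LM-networks

For a compact interval $I$ of positive length, let $r_I$ be the continuous function that is $0$ to the left of $I$, $1$ to the right of $I$, and affine on $I$.

**Definition 5.** A *window system* has real variables $z_j$, constants $\beta_j$, and finitely many *windows*. Window $k$ has an input variable $i(k)$, an output variable $o(k)$, an interval $I_k$ and a weight $w_k>0$. Windows with the same input have disjoint intervals. A *solution* satisfies
$$z_j=\beta_j+\sum_{k:\,o(k)=j}w_k\,r_{I_k}(z_{i(k)})\qquad\text{for all }j.\tag{1}$$
It is *regular* if no $z_{i(k)}$ is an endpoint of $I_k$ and the Jacobian of the right side does not have eigenvalue $1$.

The intervals must be disjoint because a vertex sends its marginal unit along only one edge. A similar limit on fan-out appears in the circuits that Mayr and Subramanian [17] relate to stable matching. Gains let us overcome it, since a narrow window may have a large weight.

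**Theorem 3.** *For every window system there is an acyclic LM-network with $b=0$ whose poset of stable flows is isomorphic to the poset of solutions. Regular solutions correspond to regular flows. For rational data, the network and the correspondence are computable in polynomial time.*

*Proof.* Choose $M$ so that all the intervals and all values of the right side of (1) lie in $(-M,M)$. For each variable, fill the gaps that its windows leave in $[-M,M]$ with dummy windows, which have weight $1$ and no output. Build the network as follows:

1. For each $j$, create vertices $u_j$ and $v_j$ of gain $1$. Set $c(su_j)=2M$, $c(u_jv_j)=2M+1$ and $c(v_jt)=M-\beta_j$.
2. For each window $k$, create a vertex $m_k$ of gain $w_k/|I_k|$, and set $c(u_{i(k)}m_k)=|I_k|$.
3. Add an edge of capacity $w_k+1$ from $m_k$ to $v_{o(k)}$, or to $t$ if $k$ is a dummy.
4. Vertex $u_j$ ranks $u_jv_j$ first, followed by its windows from left to right.
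5. Vertex $v_j$ ranks $u_jv_j$ last, and its other incoming edges arbitrarily.

Lemma 4 completes the proof. $\square$

**Lemma 4.** *The formula $z_j=M-f(u_jv_j)$ is an order isomorphism from the stable flows of this network to the solutions of (1). If $z$ is regular, then so is $f$.*

*Proof.* Let $x$ be a fixed point and $f=f^x$. The outflow of $m_k$ is at most $w_k$, so $v_j$ receives less than $M-\beta_j$ from the vertices $m_k$. Hence $u_jv_j$ is not fully closed, as otherwise $v_jt$ would be saturated without enough inflow. It follows that $v_j$ closes no part of any other edge. Thus $x_{m_k}=f_{out}(m_k)$, and $m_k$ closes nothing.

If $u_j$ offered all its edges fully, it would send more than $2M$. So it closes nothing and sends exactly $2M$. Since $f(u_jv_j)\le M-\beta_j<2M$, it uses a window. Then $u_jv_j$ is fully offered, and $v_jt$ is saturated by $(*)$. The remaining $M+z_j$ units of $u_j$ fill its windows from left to right. Thus the balance at $v_j$ is (1), and
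$$x_{u_j}=3M+1+z_j,\qquad x_{v_j}=2M+1-\beta_j+z_j,\qquad x_{m_k}=w_kr_{I_k}(z_{i(k)}).$$
Conversely, these formulas turn any solution into a fixed point. They show that each stable flow comes from a single fixed point and that the two orders agree.

If $z$ is regular, the free items are the edges $u_jv_j$, one edge $u_jm_k$ for each $j$, and the outgoing edges of the active $m_k$. There are $|A|$ of them. A nontrivial dependence among their columns would give a nonzero vector fixed by the Jacobian of (1). $\square$

The next construction describes a lattice by implications, as the join constraints of [5] do.

**Theorem 4.** *Every finite lattice $L$ is the lattice of stable flows of an acyclic LM-network with $b=0$ and $O(|L|^3)$ edges.*

*Proof.* Let $\bot$ be the least element of $L$. Take a variable $y_w$ for each $w\neq\bot$, and a variable $q_{uvw}$ for all $u,v,w\ne\bot$ with $w\le u\vee v$, allowing $u=v$. The equations are
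$$y_w=r_{[0,1/4]}(y_w)+\sum_{u,v}r_{[4/3,5/3]}(q_{uvw}),\qquad q_{uvw}=r_I(y_u)+r_{I'}(y_v),$$
where all occurrences of $I$ and $I'$ are pairwise disjoint subintervals of $(1/2,1)$.

In a solution, $y_w\ge0$ and $y_w\ge\min(4y_w,1)$, so $y_w=0$ or $y_w\ge1$. The set $\{w:y_w\ge1\}\cup\{\bot\}$ is downward closed and closed under joins, so it is a principal ideal. Each principal ideal gives exactly one solution, and this correspondence preserves order in both directions. Apply Theorem 3. $\square$

### 4.2 Lattices of Odd Order

**Theorem 5.** *For a poset $L$, the following are equivalent:*

1. *$L$ is a finite lattice with an odd number of elements.*
2. *$L$ is isomorphic to the poset of stable flows of a generic acyclic LM-network.*
3. *There is an acyclic LM-network with $b=0$ whose poset of stable flows is isomorphic to $L$ and remains so under all sufficiently small changes of the gains and capacities.*

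*Proof.* Generic data are dense, so 3 implies 2. Theorems 1 and 2 show that 2 implies 1. To derive 3 from 1, by Theorem 3 and Lemma 3 it suffices to find a window system whose solutions are all regular and form a copy of $L$. For $|L|=1$, take the equation $z_1=0$. For $|L|\ge3$, Lemmas 5 and 6 supply the system. $\square$

Let $R$ be a positive integer and $B=[-R,R]^n$. Call a continuous monotone map $\Phi:B\to B$ *simple* if its fixed points are integer points and there is $\lambda>1$ such that, near each fixed point $p$,
$$\Phi_i(x)=p_i\ \text{ if }p_i\ne0,\qquad \Phi_i(x)=\lambda x_i\ \text{ if }p_i=0.$$

We need the following form of Hopf's theorem. It follows by applying the extension theorem for maps into spheres [18, Chapter 5] to a compact connected submanifold with boundary that contains the zeros in its interior.

**Hopf's Theorem.** *Let $Y\subseteq\mathbb R^m$ be open and connected, with $m\ge2$. If a continuous map $G:Y\to\mathbb R^m$ has a compact zero set and degree $0$, then it can be changed on a compact subset of $Y$ into a continuous map without zeros.*

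**Lemma 5.** *Every finite lattice $L$ of odd order at least $3$ is isomorphic to the poset of fixed points of a simple map.*

*Proof.* Let $\bot$ and $\top$ be the extreme elements of $L$, and let $P=L\setminus\{\bot,\top\}$. Distances are taken in the maximum norm.

*Step 1: A local model.* Each coordinate $i\in\{1,\dots,n\}$ receives a label $\ell(i)\in L\setminus\{\bot\}$. For $z\in P$, let $p^z$ be the indicator vector of $\{i:\ell(i)\le z\}$, and let $|p^z|$ be its number of ones. Going through $P$ along a linear extension and using each label once or twice, we can prescribe the parity of every $|p^z|$. Since $|P|$ is odd, we can arrange that
$$\sum_{z\in P}(-1)^{|p^z|}=1.\tag{2}$$
Use the label $\top$ three or four times, so that $n$ is odd, and number the coordinates so that $\ell(1)=\top$. The map $z\mapsto p^z$ is an order embedding.

Define a vector field by
$$W^0_i(x)=\min(x_i,1-x_i)+\left(\tfrac12-x_i\right)^+\sum_{j,k:\ \ell(i)\le\ell(j)\vee\ell(k)}\left(\min(x_j,x_k)-\tfrac12\right)^+ .$$
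The component $W^0_i$ is nondecreasing in $x_j$ for $j\ne i$. Within distance $1/2$ of $p^z$ we have $W^0(x)=\Delta_z(x-p^z)$. Here $\Delta_z$ is diagonal, with entry $-1$ where $p^z_i=1$ and entry $1$ elsewhere. Put
$$D=\{x: x\le\tfrac32p^z\text{ for some }z\in P\},\qquad U=\{x\ge0:\max_ix_i\ge\tfrac12\},\qquad X=D\cap U.$$
The set $X$ is compact and contains every $p^z$. On $X$, all coordinates labeled $\top$ vanish, and so does $W^0_1$.

Suppose $x\in X$ and $W^0(x)\in\mathbb R\mathbf 1$. Then $W^0(x)=0$. This forces $x\in\{0,1\}^n$, with $x_i=1$ whenever $x_j=x_k=1$ and $\ell(i)\le\ell(j)\vee\ell(k)$. So $x$ is one of the points $p^z$.

Near $p^z$, the field $W^0$ lies in $\mathbb R\mathbf 1$ only at the points $p^z+\tau\Delta_z\mathbf 1$, where it equals $\tau\mathbf 1$. For $|\tau|<1/2$,
$$p^z+\tau\Delta_z\mathbf 1\in U\setminus D\ \text{ if }\tau>0,\qquad p^z+\tau\Delta_z\mathbf 1\in D\setminus U\ \text{ if }\tau<0.\tag{3}$$

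*Step 2: A hypersurface through $X$.* Let $\alpha_D$ and $\alpha_U$ be the distances to $D$ and $U$. Since $D$ is downward closed and $U$ is upward closed, $\alpha_D$ is nondecreasing and $\alpha_U$ is nonincreasing. For $\delta\ge0$, define the nondecreasing function
$$h_\delta(x)=(\alpha_D(x)-\delta)^+e^{\sum x_i}-(\alpha_U(x)-\delta)^+e^{-\sum x_i}.$$
If $h_0(x)=h_0(x+\tau\mathbf 1)$ with $\tau>0$, then $x+\tau\mathbf 1\in D$ and $x\in U$. Both points then lie in $X$, which is impossible because their first coordinates differ. So $h_0$ increases strictly from $-\infty$ to $\infty$ on each line parallel to $\mathbf 1$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Every level set of $h_0$ is a continuous graph over $\mathbf 1^\perp$. In particular, the restriction of $\Pi$ to $Z=\{h_0=0\}$ has a continuous inverse $\zeta$. Note that $X\subseteq Z$.

*Step 3: Removing the other zeros.* Let $W^1$ be a Lipschitz field that equals $W^0$ on $[-1,2]^n$ and equals $-x$ outside a bounded set. Define $G(y)=\Pi W^1(\zeta(y))$ on $\mathbf 1^\perp$. For large $y$ we have $G(y)=-y$, so the total degree of $G$ is $(-1)^{n-1}=1$. By Step 1, its zeros in $\Pi(X)$ are the points $\Pi p^z$.

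We claim that $\Pi p^z$ is an isolated zero of local degree $(-1)^{|p^z|}$. Let $\zeta'(y)=y-y_1\mathbf 1$, which is the inverse of $\Pi$ on the hyperplane $\{x_1=0\}$. For $y$ near $\Pi p^z$, no convex combination of $\zeta(y)$ and $\zeta'(y)$ equals $p^z+\tau\Delta_z\mathbf 1$ with $\tau\ne0$. Indeed, by (3), both $h_0$ and $x_1$ have the sign of $\tau$ at that point. The point would therefore lie strictly above both $\zeta(y)$ and $\zeta'(y)$, or strictly below both.

So the straight homotopy from $G$ to $y\mapsto\Pi\Delta_z(\zeta'(y)-p^z)$ has no other zero near $\Pi p^z$. The linear part of the last map is conjugate to the restriction of $\Delta_z$ to $\{x_1=0\}$, whose determinant is $(-1)^{|p^z|}$. This proves the claim.

At least three coordinates vanish on $X$, so $\Pi(X)$ lies in a subspace of codimension at least $2$ in $\mathbf 1^\perp$. Hence $Y=\mathbf 1^\perp\setminus\Pi(X)$ is connected. The zeros of $G$ in $Y$ form a compact set, and by (2) the degree of $G$ on $Y$ is $0$. Hopf's theorem gives a map $\tilde G$ that agrees with $G$ outside a compact subset of $Y$ and has no zeros in $Y$.

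Add to $W^1$ the term $(1-|h_0(x)|)^+\,(\tilde G-G)(\Pi x)$. Its support is compact and disjoint from $X$, and on $Z$ the projection of the sum is $\tilde G(\Pi x)$. Replace this term by a sufficiently close Lipschitz approximation, supported in a fixed compact set disjoint from $X$. We obtain a Lipschitz field $W$ with three properties:

1. $W=W^0$ near $X$.
2. $W(x)=-x$ outside a bounded set.
3. The only points of $Z$ where $W\in\mathbb R\mathbf 1$ are the points $p^z$.

*Step 4: Restoring monotonicity.* The compact sets $\{\alpha_D\le\kappa,\ \alpha_U\le\kappa\}$ shrink to $X$ as $\kappa\to0$. Choose $\kappa\in(0,1/2)$ such that $W=W^0$ on $N=\{\alpha_D<\kappa,\ \alpha_U<\kappa\}$. Choose an integer $R\ge3$ such that $W(x)=-x$ on the boundary of $B=[-R,R]^n$.

Let $Q$ be the set of $x\in B$ that have $W(x)\in\mathbb R\mathbf 1$ and are at distance at least $\kappa$ from every $p^z$. It is compact and disjoint from $Z$. So we can fix $\delta\in(0,\kappa)$ such that $h_\delta$ has no zero on $Q$. Put
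$$\Psi=W+Kh_\delta\mathbf 1,$$
where $K$ is so large that $K|h_\delta|>\|W\|$ on $Q$ and $K(\kappa-\delta)e^{-nR}$ exceeds the Lipschitz constant of $W$.

Consider a segment in $B$ parallel to axis $j$, and let $i\ne j$. In $N$, both $W_i$ and $h_\delta$ are locally nondecreasing along it. At almost every point of the segment outside $N$, we have $\partial_jh_\delta\ge(\kappa-\delta)e^{-nR}$. So $\Psi_i$ is nondecreasing in $x_j$ throughout $B$. Since $\Psi$ is Lipschitz on $B$, the map $x+\varepsilon\Psi(x)$ is monotone for a small $\varepsilon\in(0,1)$. Let $\Phi^0$ be this map with every coordinate truncated to $[-R,R]$.

An interior fixed point of $\Phi^0$ has $\Psi=0$. It therefore has $W\in\mathbb R\mathbf 1$ and lies outside $Q$, so it equals $p^z+\tau\Delta_z\mathbf 1$ with $|\tau|<\kappa$. There $\Psi=(\tau+Kh_\delta)\mathbf 1$, and $\tau h_\delta\ge0$ by (3). Hence $\tau=0$. Conversely, $h_\delta$ vanishes near $p^z$, so there
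$$\Phi^0(x)=p^z+(\mathrm{Id}+\varepsilon\Delta_z)(x-p^z).$$

On the boundary, $\Psi(x)=Kh_\delta(x)\mathbf 1-x$. Every coordinate of a boundary fixed point thus equals the truncation of $Kh_\delta(x)$, so the point is $\pm R\mathbf 1$. We have $R\mathbf 1\in Q\cap U$ and $-R\mathbf 1\in Q\cap D$. Hence every component of $\Psi$ points strictly outward at these corners, and $\Phi^0$ is constant near each of them. The fixed points of $\Phi^0$ are therefore $-R\mathbf 1$, the points $p^z$, and $R\mathbf 1$. They form a copy of $L$.

Finally, let $\theta:\mathbb R\to\mathbb R$ be continuous, equal to $1$ on $[1-\gamma,1+\gamma]$, equal to the identity outside $(1-2\gamma,1+2\gamma)$, and affine on the two remaining intervals. Put $\Phi(x)=\Phi^0(\theta(x_1),\dots,\theta(x_n))$. For small $\gamma$, every fixed point of $\Phi$ is close to one of $\Phi^0$. The local formulas above and the inequality $|\theta(x_i)-1|\le|x_i-1|$ show that the two maps have the same fixed points. The map $\Phi$ is simple, with $\lambda=1+\varepsilon$. $\square$

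**Lemma 6.** *For every simple map $\Phi$, there is a window system whose solutions are all regular and form a poset isomorphic to that of the fixed points of $\Phi$.*

*Proof.* Let $\eta$ be the reciprocal of a large integer, and let $\Lambda=B\cap\eta\mathbb Z^n$. If $y_0<\dots<y_m$ are the values of $\Phi_i$ on $\Lambda$, then on $\Lambda$
$$\Phi_i=y_0+\sum_{k=1}^m(y_k-y_{k-1})\,[\Phi_i\ge y_k].$$
Each indicator is monotone and nonconstant. So it is an OR of ANDs of literals $[x_j\ge\gamma]$, with grid values $\gamma>-R$. Translate these formulas as follows:

1. Replace each occurrence of $[x_j\ge\gamma]$ by $r_I(x_j)$, where $I\subset(\gamma-3\eta/4,\gamma-\eta/4)$. Choose these intervals pairwise disjoint.
2. Give each gate a variable equal to the sum of its inputs.
3. As the output of a gate, apply $r_{[k-2/3,\,k-1/3]}$ to its variable. Here $k=1$ for an OR, and $k$ is the number of inputs for an AND.

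Let $S_i(x)$ be the translation of $\Phi_i$. Complete the system with the equations
$$x_i=S_i(x)-\eta+2\eta\,r_{[-\eta/4,\eta/4]}(x_i).\tag{4}$$
This is a window system, and its gate variables are nondecreasing functions of $x$.

Let $\underline x_j$ be the largest grid value at most $x_j+\eta/4$, or $-R$ if there is none. Let $\overline x_j$ be the smallest grid value at least $x_j-\eta/4$, or $R$ if there is none. Each translated literal lies between its Boolean values at $\underline x$ and $\overline x$. Hence
$$\Phi_i(\underline x)\le S_i(x)\le\Phi_i(\overline x).$$
A solution has $\|x\|\le R+\eta$, so it is within $\eta$ of $\underline x$ and $\overline x$. By compactness, for small $\eta$ every solution is so close to a fixed point $p$ of $\Phi$ that the local formulas for $\Phi$ hold at $\underline x$ and $\overline x$.

If $p_i\ne0$, then (4) gives $x_i=p_i+\eta\operatorname{sign}p_i$. Suppose $p_i=0$. If $x_i\ge\eta/4$, the right side of (4) is at least $\lambda\underline x_i+\eta\ge\underline x_i+\eta>x_i$, which is impossible. The case $x_i\le-\eta/4$ is symmetric. In the remaining range, (4) reads $x_i=4x_i$, so $x_i=0$.

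Thus every solution has $x=p+\eta\operatorname{sign}p$, and each such point does give a solution. These points are ordered as the fixed points are. At each of them, the $x_i$ are multiples of $\eta$ and the gate variables are integers. So no variable is at an endpoint of one of its windows, and the Jacobian is diagonal with entries $0$ or $4$. $\square$

## 5 Computing a Third Stable Flow

**Definition 6.** In THIRD-FLOW, we are given an acyclic LM-network with rational data and two distinct regular stable flows. The task is to find another stable flow.

The conditions on the input can be checked in polynomial time. The other stable flows of the network need not be regular. We use two known results.

First, finding an exact fixed point of a self-map of a rational box is in PPAD when the map is given by a circuit with rational constants and gates $+$, $-$, $\min$, $\max$ and multiplication by a rational constant [19].

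Second, the following problem, PURE-CIRCUIT, is PPAD-complete [20]. Each of $n$ nodes is the output of exactly one gate and must receive a value in $\{0,1,?\}$. The gates are of two types:

1. A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and $0$ if some input is $1$.
2. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

**Theorem 6.** *THIRD-FLOW always has a solution and is PPAD-complete. It remains PPAD-hard when $b=0$ and the given flows are the least and the greatest stable flows.*

*Proof.* We prove hardness here, again using the idea of [15]. Existence and membership are proved in Lemma 7.

Given an instance of PURE-CIRCUIT, take variables $x_0,\dots,x_n$. Write $\hat x_j=r_{[0,1]}(x_j)$, and define:

1. $G_w=2-3\hat x_u-3\hat x_v$ for a NOR gate with inputs $u,v$ and output $w$.
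2. $G_v=6\hat x_u-1$ and $G_w=6\hat x_u-4$ for a PURIFY gate with input $u$ and outputs $v,w$.
3. $G_0=-(G_1+\dots+G_n)$.

If $|x_i-G_i(x)|\le1$ for all $i$, then $\hat x$ solves the instance, with fractional values read as "?". This is immediate for the conditions on Boolean inputs. The remaining condition holds because a PURIFY gate has $G_v\ge2$ when $\hat x_u\ge1/2$, and $G_w\le-1$ otherwise.

Put $K=6n$ and $R=24n$. Let $\tau(x)$ be $K$ times the sum of the coordinates of $x$, each truncated to $[-R,R]$. Then $H_i=G_i+\tau$ is a sum of $n+1$ functions of one variable each. These functions are nondecreasing, $2K$-Lipschitz, and constant on either side of $[-R,R]$.

Cut $[-R,R]$ into cells of length $1/(6K(n+1))$. For each $i$, each $j$ and each cell, place a window from $x_j$ to $x_i$ inside the cell, keeping the windows disjoint. Its weight is the increment of the corresponding summand over the cell, and it is omitted if the weight is zero. With constants $H_i(-R\mathbf 1)$, we obtain a window system $x=S(x)$ of polynomial size such that $|S_i-H_i|\le1/3$.

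Since $|G_i|\le5n$, every solution satisfies $|x_i-\tau|\le6n$. If some $x_i\ge R$, then all $x_j\ge12n$. This gives $\tau\ge144n$, so all $x_j>R$ and $x=H(R\mathbf 1)$. This point is the greatest solution, and it is regular because the Jacobian there is zero. Symmetrically, $H(-R\mathbf 1)$ is the least solution, is regular, and is the only solution with a coordinate at most $-R$.

Every other solution lies in $(-R,R)^{n+1}$. Summing its equations and using $\sum_iG_i=0$, we get
$$|\tau/K-(n+1)\tau|\le(n+1)/3.$$
Hence $|\tau|\le2/3$ and $|x_i-G_i(x)|\le1$. Theorem 3 turns the system into the required network. $\square$

The last case of the next proof is a computational version of the order interval trichotomy of Dancer and Hess [21].

**Lemma 7.** *THIRD-FLOW always has a solution and belongs to PPAD.*

*Proof.* Let $f,g$ be the given flows, and put $p=x(f)$ and $q=x(g)$. Choose a rational $C>0$ with $F\le C\mathbf 1$. In each case below we give a self-map of a box whose fixed points all yield new stable flows. Brouwer's theorem and [19] then prove the lemma.

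If $p$ and $q$ are incomparable, use $F$ on $[p\vee q,C\mathbf 1]$. By Theorem 1, a fixed point $y$ in this box has $y^\circ\ge p,q$, so its flow is new.

Now assume $p\le q$. Choose a rational $\delta>0$ such that every point within $\delta$ of $p$ on $A(f)$ lies in $\Omega_f$, and likewise for $q$ and $g$. By linear programming, look for a nonzero $\xi\ge0$ with $J_f\xi\ge\xi$. If there is one, scale it to have largest entry $\delta$ and extend it by zeros. Lemma 2 gives $F(p-\xi)\le p-\xi$, so we can use $F$ on $[0,p-\xi]$. No point of this box lies above $p$ or $q$, so the flow is new by Lemma 1.

Similarly, if $J_g\xi\ge\xi$ for such a $\xi$, use $F$ on $[q+\xi,C\mathbf 1]$. The resulting flow differs from $f$ by Theorem 1, and from $g$ by part 1 of Lemma 2.

Suppose neither vector exists. We claim that if $y\in[p,q]\cap\Omega_f$ and $F(y)\ge y$, then $y$ is a fixed point with flow $f$. An edge from $A(f)\cup\{s\}$ to an idle vertex is offered as at $p$ and closed at least as much, so it carries nothing. Taking the idle vertices in topological order, the inequalities $F_v(y)\ge y_v$ force their outflows and discards to vanish. Then $\xi=y_A-p_A$ satisfies $J_f\xi\ge\xi$. So $\xi=0$, which proves the claim.

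Likewise, if $y\in[p,q]\cap\Omega_g$ and $F(y)\le y$, then $y$ is a fixed point with flow $g$. In this case $y\le q$ shows that idle vertices discard nothing and send nothing to $A(g)\cup\{t\}$, and we take them in reverse topological order.

On $[p,q]$, define
$$\varphi(y)=\Big(\delta-\sum_{v\in A(g)}(q_v-y_v)\Big)^+-\Big(\delta-\sum_{v\in A(f)}(y_v-p_v)\Big)^+ .$$
If $\varphi(y)<0$ then $y\in\Omega_f$, and if $\varphi(y)>0$ then $y\in\Omega_g$. By Lemma 2, $\varphi=-\delta$ at fixed points with flow $f$, and $\varphi=\delta$ at those with flow $g$. Consider the map
$$(y,\mu,\nu)\mapsto\big(F(y)-\mu\mathbf 1,\ \ \mu+\varphi(y)-\nu,\ \ \nu-\mu\big),$$
truncated to the box $[p,q]\times[-C,C]\times[-\delta/2,\delta/2]$, and take any fixed point. Note that $F$ maps $[p,q]$ into itself.

If $\mu=C$, then $y=p$ and $\varphi(y)<\nu$, so $\mu$ is not fixed. The case $\mu=-C$ is symmetric. Hence $\varphi(y)=\nu$. If $\mu>0$, then $\nu=-\delta/2$ and $y\le F(y)$. The claim then gives $\varphi(y)=-\delta$, a contradiction. The case $\mu<0$ is symmetric. So $\mu=0$, and $y$ is a fixed point of $F$ with $|\varphi(y)|\le\delta/2$. Its flow is new. $\square$

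## 6 Conclusion

Preference lists and linear gains are enough to produce every finite lattice of stable flows. In acyclic LM-networks, the lattices that can survive perturbation are exactly those of odd order. Two regular stable flows force the existence of a third, and finding it is PPAD-complete.

Two questions remain. The network of Theorem 4 has polynomial size, but the proof of Theorem 5 uses compactness and gives no bound. Does every lattice of odd order have a generic realization of polynomial size? Also, Theorem 2 fails when directed cycles are allowed, as the second example in the appendix shows. Which posets of stable flows occur in generic cyclic networks?

## A Examples for Theorems 2 and 3

**Example 1.** Apply Theorem 3, with $M=4$, to the equation $z=-2+4r_{[-1,1]}(z)$. The seller $u$ receives $8$ units. It ranks $uv$ first, followed by $um_1$, $um_2$ and $um_3$, whose capacities are $3$, $2$ and $3$. The vertices $m_1$ and $m_3$ sell to $t$. The vertex $m_2$ doubles its inflow and sells to $v$, which prefers $m_2v$ to $uv$. We have $c(vt)=6$. There are three stable flows, and they form a chain:

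| $z$ | $uv$ | $um_1$ | $um_2$ | $um_3$ | $m_2v$ |
|---|---|---|---|---|---|
| $-2$ | 6 | 2 | 0 | 0 | 0 |
| $0$ | 4 | 3 | 1 | 0 | 2 |
| $2$ | 2 | 3 | 2 | 1 | 4 |

If $c(vt)$ is lowered to $5$, the first two flows merge and the lattice has two elements. If it is lowered slightly further, only one stable flow remains.

**Example 2.** Let $v$ and $w$ have gain $2$ and no endowment. Set $c(wv)=1$ and $c(vw)=c(wt)=10$, and let $w$ prefer $wv$ to $wt$. This network has a directed cycle, and blocking paths may repeat vertices, as in [9]. Its flows have values $y$, $2y$ and $3y$ on $wv$, $vw$ and $wt$, with $0\le y\le1$. For $0<y<1$, the path $(w,v,w,t)$ is blocking. The flows with $y=0$ and $y=1$ are stable. The same argument applies to all nearby gains and capacities, so a generic cyclic network can have exactly two stable flows.
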